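# Universal Consistency of Window Estimates by a Symmetry Argument

Claude

*Autonomous unpublished manuscript*

Spiegelman and Sacks, and independently Devroye and Wagner, proved that window estimates of a regression function on $R^d$ are universally consistent when the radii satisfy $b_n\to0$ and $nb_n^d\to\infty$. We give a short proof from first principles. It rests on one inequality, which follows from the symmetry between the sample points and the point of estimation.

## 1. Introduction

Suppose that $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ are independent and identically distributed, with $\theta$ real and integrable and $X$ in $R^d$. The regression function $\delta^*(x)=E[\theta\mid X=x]$ is to be estimated at $X$ from $(\theta_i,X_i)$, $1\le i\le n$. Fix any norm $\|\cdot\|$ on $R^d$. For a radius $b=b_n>0$, the *window estimate* $\delta_n$ is given by

$$
K_i=I\{\|X_i-X\|\le b\},\qquad N_m=\sum_{i=1}^mK_i,\qquad W_{ni}=\frac{K_i}{N_n},\qquad \delta_n=\sum_{i=1}^nW_{ni}\theta_i. \tag{1.1}
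$$

Here $I$ denotes an indicator and $0/0=0$, so an empty window gives the estimate $0$. Following Stone (1977), we call $\{\delta_n\}$ *universally consistent* if $E|\delta_n-\delta^*(X)|^r\to0$ for every $r\ge1$ and every distribution of $(\theta,X)$ with $E|\theta|^r<\infty$.

Spiegelman and Sacks (1980, Theorem 1) proved universal consistency when $b_n\to0$ and $nb_n^d\to\infty$. They check the five conditions of Stone's general theorem by conditioning on $X=x$. The count $N_n$ is then binomial, with success probability $\pi_n(x)$, say. They estimate its lower tail and bound integrals of $1/\pi_n(x)$ by covering arguments. Devroye and Wagner (1980) avoid Stone's theorem with a longer argument, also based on coverings. The simplest earlier proof known to us is that of Györfi, Kohler, Krzyżak and Walk (2002, Theorem 5.1), written for $r=2$. It combines Stone's theorem, a bound on inverse binomial moments, and two covering estimates. Recent work such as Aggarwal, Nichols and Turner (2026) still takes it as its model.

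The proof below uses no general consistency theorem, no property of the binomial distribution and no covering, and $\pi_n(x)$ never appears. The saving comes from leaving $X$ random, so that it is just one of $n+1$ exchangeable points. Give total weight $1$, in equal shares, to those points that fall in a fixed small ball. The expected share of $X$ is then at most $1/(n+1)$. Integrating over the center of the ball gives Lemma 1. Applied to a ball of radius $b$, that lemma bounds the estimate in $L_r$ (Lemma 2). Applied to a large ball, it bounds the variance (Lemma 3). Theorem 1 follows by a single approximation. Beyond elementary properties of expectations, we need only the density of continuous functions of compact support in $L_r$ of a Borel probability measure on $R^d$. The same lemmas give the other results of Spiegelman and Sacks: a rate for Lipschitz $\delta^*$ with bounded $X$ and bounded conditional variance (Theorem 2), and the extension to certain kernels of compact support (the closing Remark).

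Several ingredients are borrowed. Both 1980 papers compare the window with smaller balls lying inside it. Splitting off one observation, as in Lemma 2, is done by Györfi et al., and Lemma 3 begins with the usual decomposition into bias and variance. Truncation and approximation by continuous functions are the devices of Stone's proof, and Aldaz (2019) uses them for averages over balls with respect to a fixed measure. Stone also exploited exchangeability in treating nearest neighbors, and sums of reciprocal neighbor counts are familiar in graph theory from Caro (1979) and Wei (1981). Up to a constant, Lemma 1 could be assembled from the earlier binomial and covering estimates. Our contribution is its direct proof, which makes those estimates unnecessary, and the short route from it to the full theorem.

## 2. Results

Let $S(a,R)$ be the closed ball with center $a$ and radius $R$. Scale Lebesgue measure so that this ball has volume $R^d$. In the three lemmas $b>0$ is arbitrary.

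**LEMMA 1.** *For all $m\ge0$, $a\in R^d$ and $R>0$,*

$$
E\left[\frac{I\{X\in S(a,R)\}}{1+N_m}\right]\le\frac{(1+2R/b)^d}{m+1}.
$$

**PROOF.** Put $X_0=X$. Fix $y\in R^d$, and let $L$ be the number of indices $i\in\{0,\dots,m\}$ for which $X_i$ lies in $Q=S(y,b/2)$. The $m+1$ ratios $I\{X_i\in Q\}/L$ have the same distribution and their sum is at most $1$, so each has mean at most $1/(m+1)$. If $X\in Q$, then all of $Q$ is within distance $b$ of $X$, and so $L\le1+N_m$. Hence

$$
E\left[\frac{I\{\|X-y\|\le b/2\}}{1+N_m}\right]\le\frac1{m+1}. \tag{2.1}
$$

Integrate (2.1) over $y\in S(a,R+b/2)$. This ball contains $S(X,b/2)$ whenever $X\in S(a,R)$, so Fubini's theorem gives

$$
(b/2)^d\,E\left[\frac{I\{X\in S(a,R)\}}{1+N_m}\right]\le\frac{(R+b/2)^d}{m+1}.\qquad\square
$$

**LEMMA 2.** *For every $r\ge1$, $\;E|\delta_n|^r\le3^dE|\theta|^r$.*

**PROOF.** The weights are nonnegative with sum at most $1$, and $W_{nn}=K_n/(1+N_{n-1})$. By Jensen's inequality and symmetry,

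$$
E|\delta_n|^r\le E\sum_{i=1}^nW_{ni}|\theta_i|^r=nE\left[|\theta_n|^r\,\frac{I\{X\in S(X_n,b)\}}{1+N_{n-1}}\right].
$$

Condition on $(\theta_n,X_n)$, which is independent of $(X,N_{n-1})$. By Lemma 1 with $m=n-1$ and $R=b$, the fraction has conditional mean at most $3^d/n$. $\square$

**LEMMA 3.** *Suppose that $|\delta^*(X)|\le B$ and $\operatorname{Var}(\theta\mid X)\le\sigma^2$ almost surely, and that $|\delta^*(x)-\delta^*(z)|\le\omega$ whenever $\|x-z\|\le b$. Then, for every $R>0$,*

$$
E(\delta_n-\delta^*(X))^2\le\omega^2+(2\sigma^2+B^2)\left(P[\|X\|>R]+\frac{(b+2R)^d}{nb^d}\right). \tag{2.2}
$$

**PROOF.** Given $X,X_1,\dots,X_n$, the $\theta_i$ are independent, with means $\delta^*(X_i)$ and variances at most $\sigma^2$. If $N_n\ge1$, the conditional bias of $\delta_n$ is therefore at most $\omega$ in absolute value, and its conditional variance is at most $\sigma^2/N_n\le2\sigma^2/(1+N_n)$. If $N_n=0$, the squared error is at most $B^2$. In both cases the conditional mean squared error is at most

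$$
\omega^2+\frac{2\sigma^2+B^2}{1+N_n}.
$$

Take expectations, using $1/(1+N_n)\le1$ on $\{\|X\|>R\}$ and Lemma 1 on $\{\|X\|\le R\}$. $\square$

**THEOREM 1.** *For any norm on $R^d$, if $b_n\to0$ and $nb_n^d\to\infty$, then the window estimates (1.1) are universally consistent.*

Spiegelman and Sacks also state the second hypothesis in the form $C(b_n)/n\to0$, where $C(b)$ is the least number of balls of radius $b$ that cover the unit ball. Comparing volumes gives $C(b)\ge b^{-d}$, so that form implies $nb_n^d\to\infty$ and is included.

**PROOF.** Let $r\ge1$ and $E|\theta|^r<\infty$, and write $\|Y\|_r=(E|Y|^r)^{1/r}$. For a variable $Y=h(\theta,X)$ in $L_r$, let

$$
e_n(Y)=\sum_{i=1}^nW_{ni}\,h(\theta_i,X_i)-E[Y\mid X]
$$

be the error of the window estimate when $Y$ is the response. We must show that $\|e_n(\theta)\|_r\to0$. The map $e_n$ is linear. Lemma 2, applied to $(Y,X)$, and the conditional Jensen inequality give

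$$
\|e_n(Y)\|_r\le(3^d+1)\|Y\|_r. \tag{2.3}
$$

Let $\varepsilon>0$. Choose a truncation $T=\theta I\{|\theta|\le t\}$ with $\|\theta-T\|_r\le\varepsilon$, and then a continuous $f$ of compact support with $\|E[T\mid X]-f(X)\|_r\le\varepsilon$. The response

$$
Y=T-E[T\mid X]+f(X)
$$

is bounded, has regression function $f$, and satisfies $\|\theta-Y\|_r\le2\varepsilon$.

Apply Lemma 3 to $(Y,X)$ with $b=b_n$. Since $f$ is uniformly continuous, we may take $\omega=\omega_n\to0$. Letting $n\to\infty$ and then $R\to\infty$ in (2.2) shows that $e_n(Y)\to0$ in $L_2$. The $e_n(Y)$ are uniformly bounded, so they also tend to $0$ in $L_r$. By (2.3),

$$
\limsup_{n\to\infty}\|e_n(\theta)\|_r\le\limsup_{n\to\infty}\|e_n(\theta-Y)\|_r\le2(3^d+1)\varepsilon.
$$

Since $\varepsilon$ is arbitrary, the proof is complete. $\square$

**THEOREM 2.** *Suppose that $|\delta^*(x)-\delta^*(z)|\le A\|x-z\|$ for all $x,z$, and that $\|X\|\le R$ and $\operatorname{Var}(\theta\mid X)\le\sigma^2$ almost surely. Put $B=|\delta^*(0)|+AR$. If $b_n=n^{-1/(d+2)}$, then for every $n\ge1$,*

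$$
E(\delta_n-\delta^*(X))^2\le\left[A^2+(2\sigma^2+B^2)(1+2R)^d\right]n^{-2/(d+2)}.
$$

**PROOF.** Take $\omega=Ab_n$ in (2.2), and note that $b_n\le1$ and $b_n^2=1/(nb_n^d)=n^{-2/(d+2)}$. $\square$

**REMARK.** Both theorems hold for the following kernel weights, with a different constant in Theorem 2. Let $J$ be a Borel function on $[0,\infty)$ with $\alpha I\{t\le t_0\}\le J(t)\le I\{t\le1\}$, where $\alpha,t_0\in(0,1]$. Fix $c\in[0,1]$ and put

$$
J_i=J(\|X_i-X\|/b),\qquad W_{ni}=\frac{J_i}{\max(c,\,J_1+\dots+J_n)}.
$$

The usual kernel estimate has $c=0$, and the version of Spiegelman and Sacks has $c=1$. Let $M_m$ be the count $N_m$ formed with radius $t_0b$. Lemma 1 applies to $M_m$ with $t_0b$ in place of $b$.

Since $J_n\le K_n$ and $J_1+\dots+J_{n-1}\ge\alpha M_{n-1}$,

$$
W_{nn}\le\frac{K_n}{1+\alpha M_{n-1}}\le\frac{K_n}{\alpha(1+M_{n-1})}.
$$

The proof of Lemma 2 thus goes through with $\alpha^{-1}(1+2/t_0)^d$ in place of $3^d$.

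For Lemma 3, suppose first that $\alpha M_n\ge1$. The weights then sum to $1$ and none exceeds $1/(\alpha M_n)$, so the conditional mean squared error is at most $\omega^2+\sigma^2/(\alpha M_n)$. If instead $\alpha M_n<1$, that error is at most $\sigma^2+4B^2$, and $\alpha(1+M_n)<2$. In both cases it is at most

$$
\omega^2+\frac{2(\sigma^2+4B^2)}{\alpha(1+M_n)}.
$$

Hence (2.2) holds with $2(\sigma^2+4B^2)/\alpha$ in place of $2\sigma^2+B^2$, and with $t_0b$ in place of $b$ in its last term. The proofs of Theorems 1 and 2 now apply with these constants.
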